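\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\lam}{\lambda}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\title{A short proof of the linearization theorem for the quadratic two-parameter matrix polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:} Adhikari attached a vector space of pencils to a quadratic two-parameter matrix polynomial $Q(\lam,\mu)$ and gave a sufficient condition for a member of this space to be a linearization. We derive his theorem from one factorization, which restates the equation defining the space, and one block-triangular determinant. When $\det Q\not\equiv0$, the same factorization determines all the linearizations in the space. We also show by a degree count that a quadratic two-parameter eigenvalue problem becomes singular whenever both equations are linearized by pencils of three times their order.

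\medskip
\noindent\textbf{Key words:} two-parameter matrix polynomial, linearization, ansatz vector, quadratic two-parameter eigenvalue problem

\medskip
\noindent\textbf{AMS classification:} 65F15, 15A18, 15A22, 15A69

\section{Introduction}

Let
\begin{equation}\label{eq:Q}
Q(\lam,\mu)=\lam^2A_{20}+\lam\mu A_{11}+\mu^2A_{02}+\lam A_{10}+\mu A_{01}+A_{00},
\end{equation}
where the $A_{ij}$ are real or complex $n\times n$ matrices. The eigenvalues of $Q$ are the pairs $(\lam,\mu)\in\C^2$ at which $Q(\lam,\mu)$ has a nonzero null vector. They are usually studied through a linearization, which is a larger matrix polynomial of degree at most one, or \emph{pencil}, carrying the same spectral information. The main application is the quadratic two-parameter eigenvalue problem, which asks for the common eigenvalues of two such polynomials \cite{HMP,MP}.

For one parameter, Mackey, Mackey, Mehl and Mehrmann \cite{MMMM} introduced vector spaces of candidate linearizations. Adhikari \cite{A} defined an analogous space $\LL(Q)$ for (\ref{eq:Q}), and Bist and Behera \cite{BB} carried his construction over to the Newton basis. The main theorem of \cite{A}, stated below as Theorem \ref{thm:main}, is a sufficient condition for a member of $\LL(Q)$ to be a linearization.

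The proof in \cite{A} expands the pencil into nine blocks and triangularizes it by column operations. It then removes the off-diagonal block by row operations built from the inverse of a $2n\times2n$ submatrix $Z$. Two later one-parameter techniques suggest other routes. Fa{\ss}bender and Saltenberger \cite[Theorem 1 and Corollary 2]{FS} write each candidate as a constant matrix $[\,v\otimes I_n\ \ B\,]$ times a companion-type pencil. This requires a proof of that representation and a separate proof that the companion-type pencil is a linearization. Dopico, Marcaida, Quintana and Van Dooren \cite[Proposition 3.1]{DMQV} compute a Schur complement and use a two-sided block elimination, which here would again be built from $Z^{-1}$.

In this paper we factor $Q$ out of the pencil instead. After the column operations of \cite{A}, the first block column is $v\otimes Q=(v\otimes I_n)Q$, where $v$ is the ansatz vector. So the pencil is already a left multiple of $\diag(Q,I_{2n})$, and only the determinant of the left factor remains to be read off. The row elimination, the Schur complement and the companion pencil are all unnecessary. The idea of testing a matrix bordered by $v\otimes I_n$ is taken from \cite{FS}. Our bordered matrix is polynomial and consists of columns of the given pencil, so the factorization needs no separate proof. It holds for every member of $\LL(Q)$, which leads to a necessary and sufficient condition when $\det Q\not\equiv0$ (Theorem \ref{thm:all}). The results we reprove from \cite{A} are proved from the definitions.

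\section{Linearizations for a quadratic two-parameter matrix polynomial}

We work over $\C$ and often omit the arguments $\lam,\mu$. A square matrix polynomial is \emph{regular} if its determinant is not the zero polynomial, and \emph{unimodular} if its determinant is a nonzero constant. By the adjugate formula, the inverse of a unimodular matrix polynomial is again one.

\begin{definition}[\cite{MP}]
A $3n\times3n$ pencil $L=\lam\widehat A_1+\mu\widehat A_2+\widehat A_3$ is a \emph{linearization} of $Q$ if $PLR=\diag(Q,I_{2n})$ for some unimodular $P$ and $R$.
\end{definition}

In particular, every linearization satisfies
\begin{equation}\label{eq:gamma}
\det L=\gamma\det Q\quad\text{for a constant }\gamma\ne0.
\end{equation}

Put $\Lambda=[\lam\ \ \mu\ \ 1]^T$, and let $e_1,e_2,e_3$ be the standard basis of $\C^3$. The space $\LL(Q)$ of \cite{A} consists of the $3n\times3n$ pencils $L$ such that
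\begin{equation}\label{eq:ansatz}
L\,(\Lambda\otimes I_n)=v\otimes Q
\end{equation}
for some $v\in\C^3$, called an \emph{ansatz vector} of $L$. We first recall how its members are parametrized.

\begin{theorem}[{\cite[Theorem 2.5]{A}}]\label{thm:param}
A pencil $L=\lam\widehat A_1+\mu\widehat A_2+\widehat A_3$ satisfies (\ref{eq:ansatz}) if and only if
\begin{equation}\label{eq:param}
\begin{aligned}
\widehat A_1&=\mat{v\otimes A_{20}&v\otimes A_{11}-Y_1&v\otimes A_{10}-Z_1},\\
\widehat A_2&=\mat{Y_1&v\otimes A_{02}&v\otimes A_{01}-Z_2},\\
\widehat A_3&=\mat{Z_1&Z_2&v\otimes A_{00}}
\end{aligned}
\end{equation}
for some $Y_1,Z_1,Z_2\in\C^{3n\times n}$.
\end{theorem}

\begin{proof}
Let $X_j,Y_j,Z_j$ $(j=1,2,3)$ be the block columns of $\widehat A_1,\widehat A_2,\widehat A_3$, respectively. The left side of (\ref{eq:ansatz}) is
\[
\lam^2X_1+\lam\mu(X_2+Y_1)+\mu^2Y_2+\lam(X_3+Z_1)+\mu(Y_3+Z_2)+Z_3 .
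\]
Equating its six coefficients with those of $v\otimes Q$ gives exactly (\ref{eq:param}).
\end{proof}

If $Q\ne0$, then $L$ determines $v,Y_1,Z_1,Z_2$, so $\dim\LL(Q)=9n^2+3$. We write $Y_{i1}$ and $Z_{ij}$ for the $i$th $n\times n$ blocks of $Y_1$ and $Z_j$.

\begin{example}
The \emph{standard} pencil of \cite{A},
\[
\mat{\lam A_{20}+A_{10}&\lam A_{11}+\mu A_{02}+A_{01}&A_{00}\\0&-I_n&\mu I_n\\-I_n&0&\lam I_n},
\]
has $v=e_1$, $Y_1=0$, $Z_{21}=Z_{32}=0$ and $Z_{22}=Z_{31}=-I_n$. It satisfies the hypotheses of the next theorem.
\end{example}

\subsection{Construction of linearizations}

We now prove the main theorem. The polynomial $Q$ need not be regular.

\begin{theorem}[{\cite[Theorem 2.9]{A}}]\label{thm:main}
Let $L\in\LL(Q)$ be given by (\ref{eq:param}) with $v=\alpha e_1$, $\alpha\neq0$. If $Y_{21}=Y_{31}=0$ and $Z=\mat{Z_{21}&Z_{22}\\Z_{31}&Z_{32}}$ is nonsingular, then $L$ is a linearization of $Q$.
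\end{theorem}

\begin{proof}
Let $K_1,K_2$ be the first two block columns of $L$. By (\ref{eq:ansatz}),
\begin{equation}\label{eq:key}
L\underbrace{\mat{\lam I_n&I_n&0\\\mu I_n&0&I_n\\I_n&0&0}}_{E}
=\mat{v\otimes Q&K_1&K_2}
=\underbrace{\mat{v\otimes I_n&K_1&K_2}}_{G}\mat{Q&0\\0&I_{2n}}.
\end{equation}
Here $\det E=1$. By (\ref{eq:param}) and the hypotheses, $G=\mat{\alpha I_n&*\\0&Z}$, so $\det G=\alpha^n\det Z$ is a nonzero constant. Thus $E$ and $G$ are unimodular, and $G^{-1}LE=\diag(Q,I_{2n})$.
\end{proof}

Up to scaling by $\alpha$, the matrices $E$ and $G^{-1}$ are the two transformations of \cite{A}. The saving is that the second one never has to be constructed or multiplied out.

That completes the proof of the main theorem. The rest of this section draws further consequences from (\ref{eq:key}), which used only (\ref{eq:ansatz}) and therefore holds for every $L\in\LL(Q)$ and every ansatz vector of $L$.

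\begin{theorem}\label{thm:all}
Let $L\in\LL(Q)$ be given by (\ref{eq:param}) with any $v\in\C^3$, and put $S=\mat{v\otimes I_n&Z_1&Z_2}$. Consider the following condition.
\begin{itemize}
\item[\textup{(N)}] The matrix $S$ is nonsingular, and the $n\times n$ matrices $N_0,N_1,N_2$ defined by
\[
Y_1=(v\otimes I_n)N_0+Z_1N_1+Z_2N_2
\]
are such that every complex linear combination of $N_1$ and $N_2$ is nilpotent.
\end{itemize}
If \textup{(N)} holds, then $L$ is a linearization of $Q$. If $Q$ is regular, the converse also holds.
\end{theorem}

\begin{proof}
By (\ref{eq:key}), $L$ is a linearization if $G$ is unimodular. Also by (\ref{eq:key}), $\det L=\det G\,\det Q$. So if $Q$ is regular and $L$ is a linearization, then (\ref{eq:gamma}) forces $\det G=\gamma$. It therefore suffices to show that $G$ is unimodular exactly when (N) holds.

By (\ref{eq:param}),
\[
K_1=Z_1+\mu Y_1+v\otimes\lam A_{20},\qquad
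K_2=Z_2-\lam Y_1+v\otimes(\lam A_{11}+\mu A_{02}).
\]
The last terms are right multiples of the first block column of $G$ and do not affect the determinant. Hence
\[
\det G=\det\left(S+Y_1\mat{0&\mu I_n&-\lam I_n}\right).
\]
At $\lam=\mu=0$ this equals $\det S$, so $G$ can be unimodular only if $S$ is nonsingular. In that case $S^{-1}Y_1$ has blocks $N_0,N_1,N_2$, and the identity $\det(I+UV)=\det(I+VU)$ gives
\begin{equation}\label{eq:detG}
\det G=\det S\cdot\det(I_n+\mu N_1-\lam N_2).
\end{equation}
The last factor is constant if and only if it is identically $1$. A matrix $N$ is nilpotent if and only if $\det(I_n+tN)=1$ for all $t\in\C$. Applying this to $N=\mu N_1-\lam N_2$ for each $(\lam,\mu)\in\C^2$ finishes the proof.
\end{proof}

\noindent\textbf{Procedure for producing linearizations in $\LL(Q)$:}
\begin{enumerate}
\item Take $v\ne0$ and complete $v\otimes I_n$ to a nonsingular matrix $\mat{v\otimes I_n&Z_1&Z_2}$.
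\item Take any $N_0$, and take $N_1,N_2$ whose linear combinations are all nilpotent, for instance two strictly upper triangular matrices.
\item Set $Y_1=(v\otimes I_n)N_0+Z_1N_1+Z_2N_2$ and form (\ref{eq:param}).
\end{enumerate}

For regular $Q$ this yields every linearization in $\LL(Q)$. The hypotheses of Theorem \ref{thm:main} say that $v=\alpha e_1$, $S$ is nonsingular and $N_1=N_2=0$. In \cite{A}, other ansatz vectors are reduced to that theorem by left multiplication with a nonsingular matrix $M\otimes I_n$, where $M$ is chosen from a list of cases. Such a multiplication changes neither the nonsingularity of $S$ nor $S^{-1}Y_1$. The pencils obtained in that way are therefore all covered by the choice $N_1=N_2=0$, and no reduction is needed.

\begin{example}
Take $v=e_1$, $Z_1=e_2\otimes I_n$, $Z_2=e_3\otimes I_n$ and $Y_1=e_2\otimes N$. Then $S=I_{3n}$, $N_1=N$ and $N_2=0$. A nonzero nilpotent $N$, which exists for $n\ge2$, gives a linearization not covered by Theorem \ref{thm:main}.

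For $N=I_n$, formula (\ref{eq:detG}) gives $\det L=(1+\mu)^n\det Q$. If $Q$ is regular, this pencil is regular but is not a linearization. That cannot happen in the one-parameter space of a regular polynomial \cite[Theorem 4.3]{MMMM}.
\end{example}

\begin{remark}
The converse in Theorem \ref{thm:all} can fail if $Q$ is not regular. Suppose that the last row of $Q$ is zero, so that row $n$ of the standard pencil is zero. Exchanging rows $n$ and $3n$ gives a linearization which still satisfies (\ref{eq:ansatz}) with $v=e_1$, but whose matrix $S$ has a zero last row.
\end{remark}

\section{Linearization of the quadratic two-parameter eigenvalue problem}

Let $Q_1,Q_2$ be polynomials of the form (\ref{eq:Q}), of orders $n_1,n_2$. The quadratic two-parameter eigenvalue problem asks for $(\lam,\mu)\in\C^2$ and nonzero vectors $x_1,x_2$ with
\begin{equation}\label{eq:qep}
Q_i(\lam,\mu)x_i=0,\qquad i=1,2.
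\end{equation}

\begin{definition}
The problem
\begin{equation}\label{eq:lep}
L_i(\lam,\mu)w_i=\bigl(A^{(i)}+\lam B^{(i)}+\mu C^{(i)}\bigr)w_i=0,\qquad i=1,2,
\end{equation}
is a \emph{linearization} of (\ref{eq:qep}) if each $L_i$ is a linearization of $Q_i$. It is \emph{singular} if the matrix $\Delta_0=B^{(1)}\otimes C^{(2)}-C^{(1)}\otimes B^{(2)}$ is singular.
\end{definition}

The next statement contains \cite[Theorem 3.3]{A}, where both pencils are taken from Theorem \ref{thm:main}.

\begin{corollary}
If $L_i\in\LL(Q_i)$ satisfies \textup{(N)} for $i=1,2$, then (\ref{eq:lep}) is a linearization of (\ref{eq:qep}). Moreover, at every $(\lam,\mu)\in\C^2$,
\[
\ker L_i(\lam,\mu)=\{\Lambda\otimes x: x\in\ker Q_i(\lam,\mu)\}.
\]
\end{corollary}

\begin{proof}
The first claim is Theorem \ref{thm:all}. The matrices $E$ and $G$ in (\ref{eq:key}) are invertible at every point. Hence $E$ maps $\ker\diag(Q_i,I_{2n_i})$ onto $\ker L_i$, and it sends $e_1\otimes x$ to $\Lambda\otimes x$.
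\end{proof}

Singularity is known for the linearization of Muhi\v{c} and Plestenjak \cite{MP}. For the pencils of Theorem \ref{thm:main}, it is proved in \cite[Theorem 3.5]{A} by writing out $\Delta_0$ in blocks. It is also suggested by the familiar count of $4n_1n_2$ eigenvalues, in the generic case, against the order $9n_1n_2$ of $\Delta_0$. Comparing degrees gives a proof that does not depend on the form of the pencils.

\begin{theorem}
Every linearization (\ref{eq:lep}) of (\ref{eq:qep}) by pencils of orders $3n_1$ and $3n_2$ is singular.
\end{theorem}

\begin{proof}
By (\ref{eq:gamma}), $\det L_i$ has no term of degree above $2n_i$. Its coefficient of $\lam^{3n_i}$ is $\det B^{(i)}$, so $B^{(i)}y_i=0$ for some $y_i\ne0$. Then $y_1\otimes y_2\neq0$ and $\Delta_0(y_1\otimes y_2)=0$.
\end{proof}

\section{Conclusions}

Adhikari's linearization theorem follows from the factorization $LE=G\diag(Q,I_{2n})$ and a block-triangular determinant. The factorization holds throughout $\LL(Q)$. For regular $Q$, it shows that the linearizations in this space are exactly the pencils satisfying the nilpotency condition (N). For other $Q$, that condition is sufficient but need not be necessary. The resulting two-parameter eigenvalue problems are singular for reasons of degree alone.

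\end{document}
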